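# On the Speed of Learning in Games with Ordinal Complementarities and Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract** In nondegenerate bimatrix games with diminishing marginal returns, fictitious play approaches equilibrium if the game has strategic complementarities, ordinal complementarities, or an ordinal potential (Krishna, 1992; Berger, 2003). We separate these classes by the worst-case number of rounds until the sum of the players' gains from deviating first falls to $\varepsilon$. Let payoffs lie in $[0,1]$, let each player have at most $n$ strategies, and allow arbitrary initial beliefs. Under ordinal complementarities this number is $n^{2/\varepsilon-2+o(1)}$ for every fixed $\varepsilon<1/2$. Under strategic complementarities its supremum over all $n$ is $\exp(\Theta(1/\varepsilon))$. With an ordinal potential it is at least $n^{c\ln n}$ for a small fixed $\varepsilon$. Finally, a nondegenerate but nongeneric $4\times4$ game shows that convergence can fail when diminishing returns hold only in an ordinal sense.

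*Journal of Economic Literature* classification numbers: C72, D83.

**Key words** Fictitious Play, Rate of Convergence, Ordinal Complementarities, Ordinal Potential Games.

## 1 Introduction

In Brown's (1951) *fictitious play* (FP), two players repeatedly choose best responses to each other's past frequencies of play. Krishna (1992) proved, under a tie-breaking rule, that this process converges in games with strategic complementarities and diminishing marginal returns. He asked whether ordinal complementarities, in the sense of Milgrom and Shannon (1994), would be enough. Berger (2003) showed that they are in nondegenerate games, and that an ordinal potential can replace complementarities altogether. His argument uses compactness and gives no bound on the time that learning takes.

FP can be very slow even where it converges. Brandt et al. (2013) showed this for the time until an equilibrium strategy is first played. Lower bounds for zero-sum games are due to Daskalakis and Pan (2014), Wang (2025), and Abernethy et al. (2026). Those for potential games, by Panageas et al. (2023) and Anagnostides et al. (2026), require an accuracy which shrinks as the game grows. At fixed accuracy, Conitzer (2009) showed that neither player can gain more than $(t+1)/2t$ by deviating after $t$ rounds, and Goldberg et al. (2011) found games in which the gains stay close to $1/2$ forever. We know of no worst-case bounds for the classes of Krishna and Berger.

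This paper asks how much is lost when cardinal assumptions are replaced by ordinal ones. We consider nondegenerate games with diminishing marginal returns, payoffs in $[0,1]$, and at most $n$ strategies per player. Initial beliefs may be mixed. We count the rounds until the two gains from deviating first add up to at most $\varepsilon$.

Our main result is that under ordinal complementarities the worst case is $n^{2/\varepsilon-2+o(1)}$, for each fixed $\varepsilon<1/2$. In Krishna's games, by contrast, there is a bound independent of $n$, whose order is $\exp(\Theta(1/\varepsilon))$. With an ordinal potential there is no polynomial bound in $n$, even for $\varepsilon=10^{-6}$.

Diminishing returns are the one cardinal assumption left in Berger's two theorems. We show that neither theorem survives if this assumption is made ordinal too. The counterexample is a nongeneric $4\times4$ game in which FP never meets a tie.

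Section 2 fixes notation, and Section 3 bounds the gains from deviating along an FP process. Section 4 treats complementarities. Section 5 treats ordinal potentials and gives the counterexample. Section 6 discusses what remains open.

## 2 Notation and Definitions

### 2.1 Fictitious Play

Let $(A,B)$ be an $n\times m$ bimatrix game. Player 1 chooses a row $i$ and receives $a_{ij}$, and player 2 chooses a column $j$ and receives $b_{ij}$. Unit vectors are written $\mathbf e_i$. In square games we put $\bar\imath=n+1-i$.

**Definition 1** An *FP process* starts from any pair of mixed strategies $(\mathbf x(1),\mathbf y(1))$ and satisfies
$$(t+1)\mathbf x(t+1)=t\mathbf x(t)+\mathbf e_{i_t},\qquad (t+1)\mathbf y(t+1)=t\mathbf y(t)+\mathbf e_{j_t},$$
where $i_t$ is a best response to $\mathbf y(t)$ and $j_t$ is a best response to $\mathbf x(t)$.

Ties may be broken arbitrarily. Player 1's gain from deviating is
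$$g_1(t)=\max_i(A\mathbf y(t))_i-\mathbf x(t)\cdot A\mathbf y(t).$$
Define $g_2(t)$ likewise, and call $g=g_1+g_2$ the *gap*. It vanishes exactly at Nash equilibria. The *cumulative payoff* of row $i$ is $U_t(i)=t(A\mathbf y(t))_i$, and its *regret* is $U_t(i_t)-U_t(i)$. Thus
$$t^2g_1(t)=\sum_i t\,x_i(t)\,\bigl[U_t(i_t)-U_t(i)\bigr].\tag{1}$$

### 2.2 Classes of Games and Learning Times

For $1\le k<n$ let $d_k(j)=a_{k+1,j}-a_{kj}$. We call $k$ a *cut*. Conditions (i)–(iv) below are stated for player 1 and required of both players.

**Definition 2** A game

(i) is *nondegenerate* if $a_{ij}\ne a_{i'j}$ whenever $i\neq i'$;

(ii) has *ordinal complementarities* (OC) if $a_{i'j}>a_{ij}$ implies $a_{i'j'}>a_{ij'}$ for $i<i'$ and $j<j'$;

(iii) has *strategic complementarities* (SC) if each $d_k(j)$ is strictly increasing in $j$;

(iv) has *diminishing marginal returns* (DMR) if each $d_k(j)$ is strictly decreasing in $k$, and is *concave* if this holds weakly;

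(v) has an *ordinal potential* (OP) if some matrix ranks the entries within each column as $A$ does, and within each row as $B$ does.

SC implies OC. Following Berger, we abbreviate "nondegenerate game with OC" to NDGOC.

**Definition 3** For $C\in\{\mathrm{SC},\mathrm{OC},\mathrm{OP}\}$, the *learning time* $T_C(n,\varepsilon)$ is the supremum of $\inf\{t:g(t)\le\varepsilon\}$ over all FP processes in all nondegenerate games with property $C$, DMR, payoffs in $[0,1]$, and at most $n$ strategies per player.

## 3 Some Properties of FP in Games with DMR

Our slow games will first be built as concave games. The following observation lets us perturb them.

**Lemma 1** *Suppose every FP process from given initial beliefs has $g(t)>\varepsilon$ for all $t\le T$. Then this also holds for all sufficiently close games and initial beliefs.*

*Proof* There are finitely many sequences of $T$ strategy pairs. A sequence which violates a best response condition still does so after a small perturbation. Along each of the others, the gaps are continuous in the data. □

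In particular, we can give a concave game DMR by subtracting $\delta i^2$ from $a_{ij}$ and $\delta j^2$ from $b_{ij}$, and then rescale the payoffs slightly.

For the rest of this section, fix an FP process in an NDGOC with DMR and payoffs in $[0,1]$. The best responses $r_1(j)$ and $r_2(i)$ to pure strategies are unique, and by OC they are nondecreasing. Moreover, $d_k(j)>0$ if and only if $r_1(j)>k$. Put
$$D_k(t)=U_t(k+1)-U_t(k),\qquad w_k=\max_j|d_k(j)|,\qquad W=\sum_kw_k.$$
Then $|D_k(1)|\le w_k$ and $D_k(t+1)=D_k(t)+d_k(j_t)$. By concavity, $D_k(t)\ge0$ for $k<i_t$, and $D_k(t)\le0$ for $k\ge i_t$.

Player 1 *crosses $k$ upward at time $t$* if $i_t\le k<i_{t+1}$, and *downward* if $i_{t+1}\le k<i_t$. The next lemma is a local form of the improvement principle of Monderer and Sela (1997).

**Lemma 2** *An upward crossing of $k$ at time $t$ requires $r_1(j_t)>k$, and a downward crossing requires $r_1(j_t)\le k$. The same holds for player 2.*

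*Proof* For an upward crossing, $D_k(t)\le0\le D_k(t+1)$. Hence $d_k(j_t)\ge0$, and nondegeneracy makes this strict. The other cases are symmetric. □

Since the players move simultaneously, a cut may be crossed any number of times. However, this can only go on while the cumulative payoffs on its two sides stay close together.

**Lemma 3** *If $D_k(t)>2w_k$, then $k$ is not crossed upward at any time $s\ge t$. If $D_k(t)<-2w_k$, then $k$ is not crossed downward at any time $s\geq t$.*

*Proof* The second claim follows from the first by reversing the order of both strategy sets. For the first, we may take $t$ minimal. Let $\ell$ be such that $r_1(j)\le k$ exactly for $j\le\ell$. Then $t>1$, $j_{t-1}>\ell$, and $D_k(t-1)>w_k$.

While player 2 stays above $\ell$, the difference $D_k$ increases and player 1 stays above $k$. If this lasts forever, we are done. Otherwise let $s_0\ge t-1$ be the first time at which player 2 crosses $\ell$ downward, and put $p=i_{s_0}$. Then $p>k$ and $D_k(s_0)>w_k$. Lemma 2 gives $r_2(p)\le\ell$.

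If player 1 never crosses $k$ downward afterwards, we are again done. Otherwise let $s_1$ be the first time she does. Then $j_{s_1}\le\ell$. Also $D_k(s_1)\le w_k$, because $D_k(s_1+1)\le0$.

We claim that $i_{s_1}\le p$. This is trivial if $p=n$. If $p<n$, then $D_k-D_p$ exceeds $w_k$ at time $s_0$, and by DMR it increases over time. Hence $D_p(s_1)<0$, which proves the claim.

At time $s_1$, play is therefore in the rectangle $\{i\le p,\ j\le\ell\}$. Throughout this rectangle, $r_1(j)\le k<p$ and $r_2(i)\le\ell$. By Lemma 2, play never leaves it, and $k$ is never again crossed upward. □

Let $\tau_k$ and $\sigma_k$ be the times of the last upward and the last downward crossing of $k$, with the value $\infty$ if there is no last one. Write $d^+$ and $d^-$ for the positive and negative parts of $d$. For integers $1\le s\le u$, put
$$h(s,u)=\max\Bigl\{\sum_{k:\,s\le\tau_k\le u}d_k(j_u)^+,\ \sum_{k:\,s\le\sigma_k\le u}d_k(j_u)^-\Bigr\}.$$
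As in Conitzer (2009), we charge the regret of the strategy played in round $s$ to the rounds $u\ge s$. Lemma 3 allows us to count only last crossings.

**Lemma 4** *For all $t$,*
$$g_1(t)\le\frac{1+2W}{t}+\frac1{t^2}\sum_{1\le s\le u<t}h(s,u).$$

*Proof* The initial belief contributes at most $t$ to (1). Fix $1\le s<t$, and suppose $i_s<i_t$. The regret of $i_s$ is the sum of $D_k(t)$ over $i_s\le k<i_t$. The terms with $D_k(t)\le2w_k$ total at most $2W$.

Each remaining cut was crossed upward at some time in $[s,t-1]$. By Lemma 3, it has $s\le\tau_k<t$. Since $D_k(\tau_k)\le0$,
$$D_k(t)\le\sum_{u=\tau_k}^{t-1}d_k(j_u)^+.$$
So the regret of $i_s$ is at most $2W+\sum_{u=s}^{t-1}h(s,u)$. The case $i_s>i_t$ is symmetric. Now sum over $s$. □

The total influence of a single crossing time $\tau$ is bounded:
$$\sum_{t\ge1}\frac{\#\{(s,u):1\le s\le\tau\le u<t\}}{t^3}\le\tau\sum_{t>\tau}\frac1{t^2}\le1.\tag{2}$$
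Concavity also limits what a set of cuts can contribute.

**Lemma 5** *We have $W\le2(1+\ln n)$. For every column $j$ and every set $J$ of cuts,*
$$\sum_{k\in J}d_k(j)^+\le1-\prod_{k\in J}\Bigl(1-\frac1k\Bigr),\qquad \sum_{k\in J}d_k(j)^-\le1-\prod_{k\in J}\Bigl(1-\frac1{n-k}\Bigr).$$

*Proof* Let $F_k=\sum_{l\le k}d_l(j)^+$. Concavity gives $F_k\le1$ and $d_k(j)^+\le F_k/k$. Symmetrically, $d_k(j)^-\le1/(n-k)$. This bounds $W$.

Let $G_k$ be the part of $F_k$ coming from cuts outside $J$. Since $F_{k-1}\ge(1-1/k)F_k$, induction on $k$ gives
$$G_k\ge F_k\prod_{l\in J,\ l\le k}(1-1/l).$$
At $k=n-1$ this yields the first inequality. The second follows by reversing the rows. □

## 4 Learning Times in NDGOCs with DMR

### 4.1 The Upper Bound

We bound a harmonically weighted sum of the gaps, a device which Monderer and Shapley (1996) used for games with identical interests.

**Lemma 6** *For $0<\varepsilon<1$ there is a constant $C_\varepsilon$ such that*
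$$T_{\rm OC}(n,\varepsilon)\le C_\varepsilon\, n^{2/\varepsilon-2}(1+\ln n).$$

*Proof* Let player 1 have $n_1$ strategies. We may assume $2\le n_1\le n$, since otherwise $g_1=0$. For each $2\le k<n_1$, place a mass $\ln\frac{k}{k-1}$ at each of the times $\tau_k$ and $\sigma_{n_1-k}$ which is finite. The resulting measure $\mu$ has total mass at most $2\ln n$. By Lemma 5,
$$h(s,u)\le1-e^{-\mu[s,u]}+\mathbf 1\{s\le\tau_1\le u\}+\mathbf 1\{s\le\sigma_{n_1-1}\le u\}.\tag{3}$$
For real $\omega>0$, let
$$I(\omega)=\iint_{0<s<u<\omega}\bigl(1-e^{-\mu[s,u]}\bigr)\,ds\,du.$$
The measure $\mu$ is carried by the integers. Assigning the square $(s-1,s)\times(u,u+1)$ to the integer pair $(s,u)$ therefore shows that
$$\sum_{1\le s\le u<t}\bigl(1-e^{-\mu[s,u]}\bigr)\le I(t).$$
Since $I$ is nondecreasing and $I(t)\le t^2/2$, we also have $I(t)/t^2\le I(\omega)/\omega^2+1/t$ for $t\le\omega\le t+1$.

Put $t_0=\lceil1+\ln n\rceil$. By Lemma 5, $\sum_{t\ge t_0}(2+2W)/t^2$ is bounded by an absolute constant. By (2), the indicators in (3) contribute at most $2$ to the weighted sum below. Lemma 4 thus gives, for every integer $T>t_0$ and an absolute constant $C$,
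$$\sum_{t=t_0}^{T-1}g_1(t)\ln\frac{t+1}{t}\le C+\int_{t_0}^T\frac{I(\omega)}{\omega^3}\,d\omega.\tag{4}$$

Let $\gamma=\varepsilon/(1-\varepsilon)$. We apply the tangent inequality
$$1-e^{-z}\le(1-q+q\ln q)+qz$$
with $z=\mu[s,u]$ and $q=(s/u)^\gamma$. The term in parentheses contributes
$$\frac{\omega^2}{2}\int_0^1(1-v^\gamma+\gamma v^\gamma\ln v)\,dv=\frac{\omega^2\gamma^2}{2(1+\gamma)^2}=\frac{\omega^2\varepsilon^2}{2}$$
to the bound on $I(\omega)$. Through the term $qz$, a unit mass at $\tau$ contributes at most
$$\int_0^\tau\!\int_\tau^\infty\Bigl(\frac su\Bigr)^\gamma\frac{du}{2u^2}\,ds=\frac1{2(1+\gamma)^2}=\frac{(1-\varepsilon)^2}{2}$$
to the integral in (4).

Suppose $g(t)>\varepsilon$ for all $t<T$. Adding (4) for the two players gives
$$\varepsilon\ln(T/t_0)\le2C+\varepsilon^2\ln(T/t_0)+2(1-\varepsilon)^2\ln n.$$
Rearranging proves the lemma. □

### 4.2 A Matching Lower Bound

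The proof suggests what a slow process must look like. A player's distance from one end of her strategy set should grow like $t^\gamma$, and she should make use of both ends. In the construction below, the players first move inward from opposite ends. They then jump simultaneously to the other ends and move inward again. Very small payoff differences steer this motion, while large ones make the abandoned strategies costly. OC permits this because it restricts only the signs of payoff differences.

**Lemma 7** *Let $0<\gamma\le1$ and $0<\varepsilon<\gamma/(1+\gamma)$. There is $c>0$ such that $T_{\rm OC}(n,\varepsilon)\ge c\,n^{2/\gamma}$ for all large $n$.*

*Proof* Fix an integer $K$ with $\gamma/(1+\gamma)-7/K>\varepsilon$, and let $S>K$ be an integer.

*Step 1: the sequence of play.* Put
$$\psi(t)=t^\gamma\,\min\{t,K\}^K\,\min\bigl\{\max\{Kt/S,1\},K^2\bigr\}^K.$$
For $0\le s<u$ we have $\psi(s)/\psi(u)\le(s/u)^\gamma$. The exponent can be replaced by $K$ if $s,u$ both lie in $[0,K]$ or both lie in $[S/K,KS]$. Define $z_0=1$ and
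$$z_t=\lceil K\psi(t)\rceil\quad(1\le t<S),\qquad z_t=\lceil K\psi(t)/\psi(S)\rceil\quad(S\le t\le S^2).$$
Let $N=\lceil K^{3K+1}S^\gamma\rceil+1$ and $n=2N$. Then $K\le z_t<N$ for $t\ge1$.

Call $0\le t<S$ the first phase and $S\le t\le S^2$ the second. We prescribe $(i_t,j_t)=(z_t,\bar z_t)$ in the first phase and $(i_t,j_t)=(\bar z_t,z_t)$ in the second. The pair at $t=0$ stands for the main part of the initial beliefs.

*Step 2: the game.* For small $\delta>0$ let
$$v(t)=t-\delta\quad(1\le t\le S),\qquad v(t)=S-\delta-\frac{t-S}{S^2}\quad(S\le t\le S^2).$$
These values are distinct and lie in $(0,S)$. Those of the second phase exceed those of the first, so $i_t$ is a nondecreasing function of $v(t)$. Hence there are numbers $0<\theta_1\le\dots\le\theta_{n-1}<S$ such that, for $1\le t\le S^2$,
$$\theta_k<v(t)\ \text{ if }k<i_t,\qquad\theta_k>v(t)\ \text{ if }k\ge i_t.\tag{5}$$
Define
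$$a^0_{ij}=\begin{cases}\min\{\bar\imath/j,\,1\}&j<N,\\ 1&j=N,\\ \min\{i/\max(\bar\jmath,K),\,1\}&j>N,\end{cases}\qquad a_{ij}=a^0_{ij}+\begin{cases}-\delta^2i/S^2&j<N,\\ -\delta\sum_{k<i}\theta_k&j=N,\\ \delta^2i&j>N,\end{cases}$$
and let $b_{ij}=a_{\bar\jmath\,\bar\imath}$.

This game is concave. Each player's payoff is strictly increasing in her own strategy if the opponent's strategy exceeds $N$, and strictly decreasing otherwise. So this game and all nearby games are NDGOCs.

Start from
$$\mathbf x(1)=(1-\delta)\mathbf e_1+\delta\mathbf e_{N+1},\qquad\mathbf y(1)=(1-\delta)\mathbf e_n+\delta\mathbf e_N.$$
If play has followed the prescription before time $t$, then
$$U_t(i)=t(A^0\mathbf y(t))_i+\delta^2\Bigl(v(t)\,i-\sum_{k<i}\theta_k\Bigr).$$
The prescribed row $i_t$ has the maximal $A^0$-payoff $1$ against every column in the support of $\mathbf y(t)$. By (5), it is the only maximizer of the second term. It is therefore the unique best response. By the symmetry of the game and the beliefs, player 2's unique best response is $j_t$, and $g_2=g_1$. Thus FP follows the prescription up to time $S^2$.

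*Step 3: the gap.* As $\delta\to0$, the gap at time $t$ tends to
$$E(t)=\frac2{t^2}\sum_{0\le s,u<t}\bigl(1-a^0_{i_sj_u}\bigr).$$
All terms are nonnegative. If $s<u$ lie in the same phase, then
$$a^0_{i_sj_u}=z_s/z_u\le\psi(s)/\psi(u)+1/K.$$
Let $\Pi$ be any set of such pairs $s<u<t$ on which $\psi(s)/\psi(u)\le(s/u)^\beta$. Since $\sum_{s=0}^{u-1}(s/u)^\beta\le u/(1+\beta)$,
$$E(t)\ge\frac{2|\Pi|}{t^2}-\frac1K-\frac1{1+\beta}.\tag{6}$$
Twice the number of all pairs $s<u<t$ in a common phase is $t(t-1)-2S(t-S)^+$. There are three cases.

- If $2\le t\le K$, take all these pairs and $\beta=K$. Then $2|\Pi|/t^2\ge1/2$.
- If $K<t\le S$ or $KS\le t\le S^2$, take all these pairs and $\beta=\gamma$. Then $2|\Pi|/t^2\ge1-3/K$.
- If $S<t<KS$, take those with $s\ge S/K$, and $\beta=K$. At most $(S/K+1)t$ pairs are discarded, so $2|\Pi|/t^2\ge1/2-5/K$.

As $\gamma/(1+\gamma)\le1/2$, in each case (6) gives $E(t)\ge\gamma/(1+\gamma)-7/K>\varepsilon$. Also $E(1)=2-2/K>\varepsilon$.

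Choose $\delta$ small, and use Lemma 1 to obtain DMR and payoffs in $[0,1]$. This gives $T_{\rm OC}(2N,\varepsilon)>S^2$ with $N=O(S^\gamma)$. The claim follows because $T_{\rm OC}$ is nondecreasing in $n$. □

Letting $\gamma$ decrease to $\varepsilon/(1-\varepsilon)$ in Lemma 7 and comparing with Lemma 6 determines the exponent.

**Theorem 1** *For every fixed $0<\varepsilon<1/2$, the learning time of nondegenerate games with ordinal complementarities and diminishing marginal returns is*
$$T_{\rm OC}(n,\varepsilon)=n^{2/\varepsilon-2+o(1)}\qquad(n\to\infty).$$

By Lemma 1, the lower bound holds on an open set of games and initial beliefs, under every tie-breaking rule.

### 4.3 Strategic Complementarities

Under Krishna's cardinal assumption, the dependence on $n$ disappears.

**Theorem 2** *For all sufficiently small $\varepsilon>0$, the learning time of nondegenerate games with strategic complementarities and diminishing marginal returns satisfies*
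$$2^{1/(19\varepsilon)-3}\le\sup_nT_{\rm SC}(n,\varepsilon)\le e^{28/\varepsilon}.$$

*Proof* Under SC, $w_k\le d_k(m)^++d_k(1)^-$. Lemma 5 then gives $W\le2$. Bound each term of $h(s,u)$ by the corresponding $w_k$. Lemma 4 and (2) yield
$$\sum_{t\ge1}\frac{g_1(t)}t\le2(1+2W)+2W\le14,$$
and likewise for player 2. If $g(t)>\varepsilon$ for all $t<T$, it follows that $\varepsilon\ln T\le28$.

For the lower bound we use runs of geometrically growing length, as in Goldberg et al. (2011). Let $n=\lfloor1/(19\varepsilon)\rfloor\geq 3$. Take a symmetric game with $2n\,d_k(j)=1$ for $k\le j$ and $2n\,d_k(j)=-\sqrt2$ for $k>j$. It is concave and nondegenerate, and its payoffs can be placed in $[0,1]$.

Start both players at strategy 1, and count this as the first entry of their common history. Then $2nD_k(t)$ is the number of entries which are at least $k$, minus $\sqrt2$ times the number of the others. There are no ties, and the players move up one strategy at a time. The final number $m_k$ of entries which are at most $k$ satisfies
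$$m_1=1,\qquad m_k=m_{k-1}+\lceil\sqrt2\,m_{k-1}\rceil\in[2m_{k-1},3m_{k-1}]\quad(2\le k<n).$$

Let $m_k\le t<m_{k+1}$ with $2\le k\le n-2$. Then $2nD_{k-1}(t)\ge t-m_{k-1}\ge t/2$. There are $m_{k-1}\ge t/9$ entries below $k$, each with regret at least $D_{k-1}(t)$. Hence $g(t)\ge1/(18n)>\varepsilon$. For $t=1,2$ the first entry alone gives this bound.

So $g(t)>\varepsilon$ for all $t<m_{n-1}$, and $m_{n-1}\ge2^{n-2}$. Finally, add a small positive multiple of $ij-i^2$ to $a_{ij}$, and symmetrically for $B$. This gives SC and DMR, and Lemma 1 applies. □

## 5 Fictitious Play in Ordinal Potential Games

### 5.1 Learning Times with DMR

With an ordinal potential in place of OC, a player can sweep across her strategy set many times, incurring a large gap on each sweep. We arrange the sweeps in an inward spiral. Panageas et al. (2023) use a spiral for common payoff games. Here the payoffs must also be concave, and the gap must stay above a constant.

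In an $n\times n$ game, call $\rho(i)=\min\{i,\bar\imath+1/2\}$ the *depth* of $i$. This function is concave and injective. For a strategy $j$ of either player, let $f_j(i)$ be the opponent's payoff from playing $i$ against $j$.

**Lemma 8** *Suppose that a nondegenerate game satisfies, for every strategy $j$ of either player,*
$$\rho(i)<\rho(i')\ \text{ and }\ \rho(i)\le\rho(j)\quad\Longrightarrow\quad f_j(i)<f_j(i').\tag{7}$$
*Then it has an ordinal potential.*

*Proof* Suppose there is a cycle of unilateral improvements, and take a strategy of least depth occurring in it. By (7), no step of the cycle moves to this strategy. Its user therefore never moves, and the other player cannot cycle alone. So the improvement relation is acyclic. Any numbering of the strategy pairs which increases along it is an ordinal potential. □

**Lemma 9** *For every integer $L\ge3$ and $n=4\cdot8^L(L+2)$, we have $T_{\rm OP}(n,10^{-6})\ge4^{L(L+1)}$.*

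*Proof* Put
$$z_q=4^q(L+2),\qquad t_q=4^{q(L+1)},\qquad\alpha_c=2^cz_L,$$
so that $n=4\alpha_L$. For $0\le q<L$, *stage* $q$ is the time interval $[t_q,t_{q+1})$. Its *block* $c$, for $1\le c\le L+1$, is $[4^{c-1}t_q,4^ct_q)$.

In even stages player 1 is the *runner* and player 2 the *pacer*. In odd stages the roles are exchanged. Let $\pi_q(i)=i$ if $q\equiv0,1\pmod4$, and $\pi_q(i)=\bar\imath$ otherwise. In stage $q$, the runner's *position* is measured by $\pi_q$ and the pacer's by $\pi_{q+1}$.

*Step 1: the game.* Choose a nondecreasing sequence $(\theta_u)$, constant for $u\ge z_L$, with
$$\theta_{z_q+c}=4^ct_q-\tfrac12\qquad(0\le q<L,\ 0\le c\le L+1).$$
Let $H(u)=-\sum_{v<u}\theta_v$, and let $\eta>0$ be small. Constants in $O(\eta)$ depend only on $L$.

Each player has some *special* strategies $j$, for which
$$f_j(i)=\min\{\rho(i)/\rho(j),\ 1+\phi_j(i)\}.$$
They are the following.

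- For the pacer of stage $q$, position $z_q+c$ with $1\le c\le L$ has $\phi_j(i)=\min\{\pi_q(i)/\alpha_c,1\}$.
- For the pacer of stage $q$, position $z_q+L+1$ has $\phi_j(i)=\lambda_q\pi_q(i)/n$. The number $\lambda_q\in(0,1)$ is chosen below.
- For both players, strategy 1 has $\phi_1(i)=1+\min\{\bar\imath/\alpha_1,1\}+\eta\,(H(i)+H(\bar\imath)+\kappa i)$, where $\kappa=1-\theta_{z_L}$.

All other strategies are *ordinary* and have $f_j(i)=\eta\rho(i)$.

For small $\eta$, every $\phi_j$ is positive and concave. The game is therefore concave and satisfies (7), and its payoffs lie in $[0,4]$. A special strategy of stage $q$ has depth below $2z_q$, so $f_j(i)=1+\phi_j(i)$ whenever $\rho(i)\ge z_{q+1}$. For strategy 1 this equality holds whenever $\rho(i)\ge z_0$.

*Step 2: the sequence of play.* Start both players at strategy 1. We show inductively that at time $t_q$ each player's cumulative payoff, as a function of her position $u$, satisfies
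$$U(u+1)-U(u)=\eta(t_q-\theta_u)\qquad(z_q\le u<\alpha_1).\tag{8}$$
For $q=0$ this follows from the choice of $\kappa$.

Assume (8). Write $v=\pi_{q+2}(i)$ for the runner's position measured from the far end. On $z_{q+1}\le v\le\alpha_1$, all payoff functions she has met so far are affine, apart from the term $\eta H(v)$ in $\phi_1$. Her increments in $v$ on this range thus equal $M-\eta\theta_v$ for some $M$. Evaluating them at $v=\alpha_1-1$ gives
$$\frac1{\alpha_1}-O(\eta)\le M\le\frac{4t_q}{\alpha_1-1}+O(\eta).$$
The upper bound comes from concavity. For $q=0,1$, the lower bound comes from $\phi_1$. For $q\ge2$, it comes from (b) below applied to stage $q-2$, since $\pi_{q-2}=\pi_{q+2}$. An intervening stage as pacer only raises this increment.

Now set
$$\lambda_q=\frac{n(M-\eta t_{q+1})}{3\cdot4^Lt_q}.$$
This is bounded away from zero as $\eta\to0$. Since $n/\alpha_1=2^{L+1}$, it is at most $\frac{16}{3}2^{-L}+O(\eta)<1$.

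We check round by round that the runner plays ordinary strategies throughout the stage, and that the pacer plays position $z_q+c$ throughout block $c$.

(a) As long as the runner has played ordinary strategies, the pacer's increments at time $t$ are $\eta(t-\theta_u)$ for $z_q\le u<\alpha_1$. In block $c$, her unique best response is therefore position $z_q+c$.

(b) At time $t_q$ the runner plays position $z_q+1$, which is ordinary for her. From the next round on, her increment at $u=\alpha_1-1$ is at least $1/\alpha_1-O(\eta)>0$. Her position is then at least $\alpha_1$.

(c) The first $L$ blocks leave the runner's increments on $z_{q+1}\le v<\alpha_1$ unchanged. Each of the $3\cdot4^Lt_q$ rounds of the last block lowers them by $\lambda_q/n$. So they equal $\eta(t_{q+1}-\theta_v)$ at time $t_{q+1}$, and are at least $\lambda_q/n-O(\eta)>0$ before then.

By (b) and (c), the runner's strategy has depth at least $\alpha_1$ for $t_q<t<t_{q+1}$, so it is ordinary. By (a) and (c), equation (8) holds for $q+1$.

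*Step 3: the gap.* Consider a block $c<L$ of stage $q$, starting at time $s=4^{c-1}t_q$. In its $3s$ rounds the runner's position is at most $\alpha_c$. Indeed, her cumulative payoff at time $t_q$ is strictly decreasing beyond that position, and every function added since is nonincreasing there.

Compare any position used in this block with position $\alpha_{c+1}$. At time $t_q$, the latter is behind by at most $4t_q\le4s$. It gains at least $1/2$ in each of the $12s$ rounds of block $c+1$, and it loses nothing in the other rounds of stages $q$ and $q+1$. By (1),
$$t^2g(t)\ge3s\cdot2s\qquad\text{for }16s\le t<\min\{t_{q+2},t_L\}.$$

The starting times $s$ considered here are all powers of 4 below $t_L$, except the last two in each stage. Hence each $t$ with $16\le t<t_L$ satisfies $16s\le t<4^5s$ for one of them, and $4^5s\le t_{q+2}$. This gives $g(t)\ge6\cdot4^{-10}$.

For $t<16$, note that strategy 1 is the worst response to every strategy by (7), and falls short by more than 1 against itself. Thus $g(t)\ge t^{-2}$.

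After dividing all payoffs by 4, we have $g(t)>10^{-6}$ for all $t<t_L$, however ties are broken. Condition (7) is open. By Lemmas 1 and 8, a small perturbation gives a nondegenerate ordinal potential game with DMR and the same bound. □

In Lemma 9 we have $\ln n=\Theta(L)$. Since $T_{\rm OP}$ is nondecreasing in $n$, the next result follows.

**Theorem 3** *There is $c>0$ such that, for all large $n$, the learning time of nondegenerate ordinal potential games with diminishing marginal returns satisfies*
$$T_{\rm OP}(n,10^{-6})\ge n^{c\ln n}.$$

### 5.2 Ordinal Diminishing Returns

Call two games *ordinally equivalent* if, against each pure strategy of the opponent, each player ranks her pure strategies in the same way in both. This relation preserves nondegeneracy, OC, and OP. It is natural to ask whether Berger's theorems extend to games which are only ordinally equivalent to a game with DMR.

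Consider
$$A=\begin{pmatrix}0&0&0&0\\-1&-4&-2&1\\-12&-6&-3&3\\-18&-9&-36&9\end{pmatrix},\qquad b_{ij}=a_{\bar\jmath\,\bar\imath}.\tag{9}$$
The first three columns of $A$ are strictly decreasing, and the last is strictly increasing. The game is ordinally equivalent to the one with common payoff
$$(2i-3)(2j-7)-(i^2+j^2)/10,$$
which is nondegenerate and has SC and DMR.

In (9), persistent miscoordination of the kind noted by Fudenberg and Kreps (1993) carries a rock–scissors–paper cycle. We track this cycle by a monotone quantity, in the manner of Shapley (1964) and Gaunersdorfer and Hofbauer (1995).

**Lemma 10** *In game (9), the FP process from uniform initial beliefs never meets a tie, and $\liminf_t g_1(t)\ge2/81$.*

*Proof* As long as there are no ties, $y_j(t)=x_{\bar\jmath}(t)$. Write $t\mathbf x(t)=(\nu_1,\dots,\nu_4)$ and $\nu=\nu_2+\nu_3+\nu_4$. Put
$$c_2=2\nu_2+4\nu_3+\nu_4,\qquad c_3=\nu_2+2\nu_3+4\nu_4,\qquad c_4=4\nu_2+\nu_3+2\nu_4,$$
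and let $c_*=\min_ic_i$ and $G_i=\nu_1-c_i$. Then $U_t=(0,G_2,3G_3,9G_4)$.

Each $G_i$ starts at $-3/2$ and changes by integers. If all are negative, row 1 is played and each rises by 1. Otherwise another row is played and all of them fall. So $G_i\le1/2$ always. The only possible positive values of the last three entries of $U_t$ are $1/2$, $3/2$ and $9/2$, respectively, and no tie occurs.

A row $i\ge2$ is played only if $G_i=1/2$, and then $c_i=c_*$. Playing it raises $c_i$ by 2 and $\nu$ by 1. Hence $c_*-2\nu$ never increases, and $c_*\le2\nu+1/4$. Together with $\nu_1\le c_*+1/2$, this gives $t\le3\nu+3/4$.

The regret of a row $i\ge2$ is at least $-G_i$. With $Q=\nu_2\nu_3+\nu_3\nu_4+\nu_4\nu_2$, equation (1) yields
$$t^2g_1(t)\ge\sum_{i\ge2}\nu_i(c_i-\nu_1)=2\nu^2+Q-\nu\nu_1\ge Q+\nu(2\nu-c_*)-\nu/2.$$
Let $\xi\nu$ be the largest of $\nu_2,\nu_3,\nu_4$. Then $\xi\ge1/3$, $Q\ge\xi(1-\xi)\nu^2$, and $c_*\le(4-3\xi)\nu$.

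If $\xi\le2/3$, we use $\xi(1-\xi)\ge2/9$ and $2\nu-c_*\ge-1/4$. If $\xi\ge2/3$, we use $\xi(1-\xi)+3\xi-2\ge2/9$. In both cases $t^2g_1(t)\ge2\nu^2/9-3\nu/4$. The claim follows from $t/3-1/4\le\nu\le t$. □

**Theorem 4** *There is a nondegenerate $4\times4$ game, ordinally equivalent to a common payoff game with strategic complementarities and diminishing marginal returns, in which the unique FP process from uniform beliefs does not approach the set of Nash equilibria.*

## 6 Discussion

In nondegenerate games with DMR, the three known sufficient conditions for convergence lead to different learning times. At a small fixed accuracy, the worst case is bounded under strategic complementarities, polynomial with exponent $2/\varepsilon-2$ under ordinal complementarities, and superpolynomial with an ordinal potential. If DMR is also made ordinal, convergence itself can fail.

Some questions remain. We have not determined the exponent in Theorem 1 for $\varepsilon\ge1/2$, or the best constant in Theorem 2, and we give no upper bound to accompany Theorem 3.

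The example in Theorem 4 needs simultaneous updating in discrete time, since the continuous-time and alternating versions of FP converge in nondegenerate ordinal potential games (Berger, 2007a, 2007b). It also uses exact relations among the payoffs and initial beliefs. We do not know whether there is an open set of such examples.
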